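# The Cap Selects the SVM: Implicit Bias of Stochastic Polyak and Line-Search Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak and line-search step sizes come with a cap, or search initialization, which is usually regarded as a safeguard. We show that for stochastic gradient descent on linearly separable data the cap decides which classifier is learned, and we classify all nondecreasing cap schedules. Let $L_t$ be the logarithm of the sum of the first $t$ caps. For every batch size, the iterates converge to the max-margin direction on all datasets if and only if $L_{t+\lceil L_t\rceil}/L_t\to1$. For batch size one, there are exactly two other cases. If $L_t/t\to\kappa\in(0,\infty]$, the limit is a soft-margin support vector machine (SVM) with regularization strength proportional to $\kappa$. The logistic and exponential losses can then have different limits, and without a cap, logistic regression can make training errors forever. For every remaining schedule, there is a planar dataset on which the direction almost surely has no limit. We also find the critical growth rate below which the last iterate has expected margin gap $O(1/T)$.

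## 1. Introduction

Stochastic gradient descent (SGD) draws a batch $I_t$ and performs the update

$$\theta_{t+1}=\theta_t-\eta_t\nabla f_{I_t}(\theta_t).\tag{1}$$

The stochastic Armijo line-search (`SGD-LS`) [17] and the stochastic Polyak step size (`SGD-Polyak`) [9] compute $\eta_t$ from the current batch, subject to a cap $\eta_t\le\eta^t_{\max}$. For their full-batch versions on separable data, Fan et al. [3] take $\eta^t_{\max}=1/f(\theta_t)$ and prove that the margin approaches its maximum at rate $\tilde O(1/T)$. Their experiments also show that line-search is insensitive to its initialization once this is large enough. Three observations suggest that the cap matters more in the stochastic setting.

1. Evaluating $1/f(\theta_t)$ takes a pass over the data. Simple substitutes are a constant cap, an increasing schedule as in [7], or no cap at all.
2. The full-batch cap grows exponentially, and this growth is the source of the fast rate. A stochastic method sees each support vector only occasionally and may be unable to keep up.
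3. The analysis in [3] reduces the logistic loss to the exponential loss once the training loss is small. A stochastic method with a large cap need not stay in that regime.

This leads to our question:

*Which **classifier** does a given **cap schedule** select?*

We answer it for deterministic nondecreasing schedules. Our contributions are:

1. For every batch size, we give a necessary and sufficient condition on the cap for the max-margin bias to hold on all separable datasets (Theorem 4).
2. For batch size one, we show that exponentially growing caps trace the regularization path of the soft-margin SVM (Theorem 6). No other cap produces a limit direction on all datasets (Theorem 8).
3. We prove last-iterate margin rates from $O(1/\log T)$ to $O(1/T)$, with a sharp threshold on the growth of the cap for batch size one (Theorem 9).

## 2. Preliminaries

**Related Works** The max-margin bias of gradient descent is due to Soudry et al. [15], and $\tilde O(1/T)$ rates with adaptive full-batch steps appear in [3, 6]. For SGD with a small constant step size, Nacson et al. [11] obtain an $O(1/\log T)$ margin gap on almost all datasets. Li et al. [8] recover the exact max-margin bias for mini-batch normalized steepest descent through variance reduction, with bounds no faster than $T^{-1/2}$. They also give a dataset on which per-sample normalization changes the bias, and Baek et al. [1] find a related effect for Adam. Convergence of the logistic loss under capped adaptive stochastic steps is studied in [7, 16]. We know of no earlier characterization of the limit direction in terms of the cap.

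Our soft-margin limit is related to two known facts. Clipping the gradients of a generalized linear model amounts to changing its loss [14]. Also, the SVM solver Pegasos [13] can be rewritten as a perceptron whose margin threshold grows linearly [12]. In our setting the logarithm of the cap plays the role of that threshold. Finally, Wu et al. [18] separate the two losses by showing that large constant steps can make the exponential loss diverge. Here both directions converge, but to different limits.

**Setup** Write $a_i=y_ix_i$ for $i\in[n]$. All datasets are linearly separable and satisfy $\|a_i\|\le1$. Define

$$\hat w:=\arg\min\{\|w\|:\langle a_i,w\rangle\ge1\ \forall i\},\qquad \gamma:=\frac1{\|\hat w\|},\qquad \tilde\gamma(\theta):=\min_i\frac{\langle a_i,\theta\rangle}{\|\theta\|}.$$

A *dual solution* is a vector $\nu\ge0$, supported on $\{i:\langle a_i,\hat w\rangle=1\}$, with $\hat w=\frac1n\sum_i\nu_ia_i$. Dual solutions exist and satisfy $\frac1n\sum_i\nu_i=\gamma^{-2}$.

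The loss is $\ell(z)=e^{-z}$ or $\ell(z)=\log(1+e^{-z})$, and $g:=-\ell'$. Each batch consists of $b$ independent uniform indices, and $f_I(\theta):=\frac1b\sum_{i\in I}\ell(\langle a_i,\theta\rangle)$, counted with multiplicity. The full training loss is $f$. We take $\theta_0=0$ and write $G_t:=\theta_{t+1}-\theta_t$ and $z_\pm:=\max\{\pm z,0\}$. Constants $C$, and those hidden in $O(\cdot)$, may depend on the data and the algorithm but not on time or on the draws.

**Adaptive Step Sizes** The two rules are

$$\texttt{SGD-LS}:\ \ \eta_t=\max\big\{\eta\le\eta^t_{\max}: f_{I_t}(\theta_t-\eta\nabla f_{I_t}(\theta_t))\le f_{I_t}(\theta_t)-c\eta\|\nabla f_{I_t}(\theta_t)\|^2\big\},$$

$$\texttt{SGD-Polyak}:\ \ \eta_t=\min\Big\{\frac{f_{I_t}(\theta_t)}{c\|\nabla f_{I_t}(\theta_t)\|^2},\ \eta^t_{\max}\Big\},$$

with $c\in(0,1)$ and $c>0$ respectively. **For the logistic loss we assume $c\ge1/2$.** Unless stated otherwise, each result covers both rules and both losses.

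Two constants summarize a rule. For `SGD-LS`, $\lambda$ is the positive root of $1-e^{-\lambda}=c\lambda$, and $\alpha_0:=(1-c)/2$. For `SGD-Polyak`, $\lambda:=1/c$ and $\alpha_0:=\min\{1,1/c\}$. We set $\lambda_i:=\lambda/\|a_i\|^2$.

A *cap* is a deterministic nondecreasing sequence $\eta^t_{\max}\in(0,\infty]$. Let

$$L_t:=\log\Big(1+\sum_{s<t}\eta^s_{\max}\Big).$$

- The cap is **slow** if it is finite and $L_{t+\lceil L_t\rceil}/L_t\to1$. This is a discrete form of Beurling's slow variation [2]. It holds whenever $L_{t+1}-L_t\to0$, for example for constant caps, $(1+t)^p$ and $e^{t/\log(t+3)}$.
- The cap is **exponential with rate** $\kappa\in(0,\infty]$ if $L_t/t\to\kappa$. Having no cap is a case of $\kappa=\infty$.

By monotonicity, $L_t/t$ and $t^{-1}\log\eta^t_{\max}$ have the same lower and upper limits. Slow caps have $L_t=o(t)$ by (9) below, so the two classes are disjoint.

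**Tracking Framework for Margin Analysis** As in [15], we compare the iterates with a point that moves along a ray. Fix $w=\frac1n\sum_i\mu_ia_i$ and its unbiased estimate $v_t:=\frac1b\sum_{i\in I_t}\mu_ia_i$. Let $m_t\uparrow\infty$ be deterministic with bounded increments $\delta_t:=m_{t+1}-m_t$, and define

$$\Psi_t(p):=2\langle G_t-\delta_tv_t,\theta_t-p\rangle+\|G_t-\delta_tw\|^2 .$$

Expanding the square gives

$$\|\theta_{t+1}-p-\delta_tw\|^2=\|\theta_t-p\|^2+\Psi_t(p)+2\delta_t\langle v_t-w,\theta_t-p\rangle.\tag{2}$$

We will bound $\Psi_t$ for every possible batch, so the correlation between the step size and the batch causes no difficulty.

**Lemma 1** *Suppose that $\Psi_t(m_tw+p^\circ)\le C\delta_t(1+D_t)$ for all $t\ge t_0$, where $p^\circ$, $t_0$ and $0\le D_t=o(m_t)$ are deterministic. Then $\theta_T/m_T\to w$ almost surely. If $D_t$ is bounded, then also $\mathbb E\|\theta_T-m_Tw\|^2=O(m_T)$.*

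## 3. Implicit Bias and Margin Convergence Results

**Slow Caps** Take $w=\hat w$ and $\mu=\nu$, a dual solution. The obvious choice $m_t=L_t$ does not work, because $L_t$ can jump while the steps on correctly classified batches are bounded. We use a version of $L_t$ with a speed limit. Put

$$N:=\frac{3n}{\gamma^2},\qquad \sigma:=\frac{\alpha_0}{2bN},\qquad m_0:=2b+4+\log(4b^2N),$$

and define

$$\delta_t:=\min\{\sigma,\eta^t_{\max}e^{-m_t}\},\qquad m_{t+1}:=m_t+\delta_t,\qquad D_t:=\log\frac{\eta^t_{\max}e^{-m_t}}{\delta_t}.\tag{3}$$

The quantity $D_t\ge0$ measures how far $m_t$ lags behind the cap.

**Lemma 2** *If the cap is slow, then $m_t/L_t\to1$ and $D_t=o(m_t)$. If the cap is finite and $L_{t+1}-L_t\le\sigma$ for all large $t$, then $|m_t-L_t|$ and $D_t$ are bounded.*

Let $\mathcal P_t$ be the set of $p$ with $\langle a_i,p\rangle\ge m_t$ for all $i$, with equality whenever $\nu_i>0$. It contains $m_t\hat w$. Let $h_{t,i}$ be the amount by which $\theta_t$ violates the $i$-th constraint, namely $|\langle a_i,\theta_t\rangle-m_t|$ if $\nu_i>0$ and $(m_t-\langle a_i,\theta_t\rangle)_+$ otherwise.

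**Lemma 3** *For any finite cap and the sequences in (3), there is $\rho>0$ such that for all $t$ and all $p\in\mathcal P_t$,*

$$\Psi_t(p)\le C\delta_t(1+D_t)-\rho\,\delta_t\sum_{i\in I_t}h_{t,i}.\tag{4}$$

Lemmas 1–3 give the first half of the next theorem. The converse is proved in App. C.

**Theorem 4** *Fix any batch size $b\ge1$.*

*(a) If the cap is slow, then $\theta_T/L_T\to\hat w$ almost surely on every dataset.*

*(b) If the cap is not slow, there is a dataset in $\mathbb R^2$ on which $\liminf_T\tilde\gamma(\theta_T)<\gamma$ almost surely.*

In case (a), $f(\theta_T)=e^{-(1+o(1))L_T}=e^{-o(T)}$. Hence a schedule that maximizes the margin on all datasets cannot have the linear loss convergence of the full-batch methods.

**Exponential Caps** Now let $b=1$. When point $i$ is drawn and $z=\langle a_i,\theta_t\rangle$, the update has the form

$$G_t=\beta_{t,i}(z)\,a_i,\qquad\beta_{t,i}(z):=\min\{\eta^t_{\max}\,g(z),\ s(z)/\|a_i\|^2\}.\tag{5}$$

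Here $s(z)$ is the increase in $z$ under the uncapped rule. For the exponential loss, $s\equiv\lambda$. A point then receives the weight $\lambda_i$ when $z$ is well below $\log\eta^t_{\max}$, and almost no weight when $z$ is well above it, as under a hinge loss. The logistic loss behaves similarly for large $z$. On a badly misclassified point, however, its step resembles a relaxed projection onto a half-space [10], and this enforces a hard constraint.

Accordingly, let $\phi_i(q):=\lambda_i\min\{q,\kappa\}$, modified for the logistic loss by setting $\phi_i(q):=-\infty$ for $q<0$. Define

$$w_\kappa:=\arg\max_w\ \frac1n\sum_i\phi_i(\langle a_i,w\rangle)-\frac12\|w\|^2.\tag{6}$$

For finite $\kappa$, the vector $w_\kappa/\kappa$ solves the soft-margin SVM problem

$$\min_w\ \frac12\|w\|^2+\frac{\lambda}{\kappa n}\sum_i\frac{(1-y_i\langle x_i,w\rangle)_+}{\|x_i\|^2}.$$

The minimum is over $\mathbb R^d$ for the exponential loss, and over the cone $\mathcal K:=\{w:\langle a_i,w\rangle\ge0\ \forall i\}$ for the logistic loss.

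**Lemma 5** *Let the cap be exponential with rate $\kappa$. Set $D_t:=|\log\eta^t_{\max}-\kappa t|$ if $\kappa<\infty$, and $D_t:=0$ otherwise. Fix $i$, a supergradient $\mu$ of $\phi_i$ at a point $q$, and $R\ge2\mu+4$. Then for all large $t$ and all $z\in\mathbb R$,*

$$2(\beta_{t,i}(z)-\mu)(z-qt-R)+\beta_{t,i}(z)^2\|a_i\|^2\le C(1+D_t).$$

Define the *critical rate* $\kappa_*:=\max_\nu\min_i\lambda_i/\nu_i$, where $\nu$ ranges over dual solutions and $\lambda_i/0=\infty$. It is finite and at least $\lambda\gamma^2/n$. Lemmas 1 and 5 yield the following.

**Theorem 6** *Let $b=1$ and let the cap be exponential with rate $\kappa\in(0,\infty]$. On every dataset, $\theta_T/T\to w_\kappa\ne0$ almost surely. If $\eta^t_{\max}=\eta e^{\kappa t}$ for some $\eta>0$, or if $\eta^t_{\max}\equiv\infty$, then*

$$\mathbb E\|\theta_T/T-w_\kappa\|^2=O(1/T).$$

*For finite $\kappa$, we have $w_\kappa=\kappa\hat w$ if and only if $\kappa\le\kappa_*$.*

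As an example, take four copies of $(1,0)$ and one copy of $(-\frac35,\frac45)$, so that $\hat w=(1,2)$. For `SGD-Polyak` with $c=1$, solving (6) gives the following limits.

| Growth rate | Exponential loss | Logistic loss | Limiting margin |
|---|---|---|---|
| $0<\kappa\le\frac2{25}$ | $(\kappa,2\kappa)$ | the same | maximal |
| $\frac2{25}<\kappa<\frac{16}{75}$ | $(\kappa,\frac4{25})$ | the same | positive, suboptimal |
| $\kappa>\frac{16}{75}$ | $(\min\{\kappa,\frac{17}{25}\},\frac4{25})$ | $\min\{\kappa,\frac{64}{125}\}\,(1,\frac34)$ | negative (exponential), zero (logistic) |

**Corollary 7** *Let $b=1$, $\eta^t_{\max}\equiv\infty$ and $\bar a:=\frac1n\sum_ia_i/\|a_i\|^2$. The limit direction is that of $\bar a$ for the exponential loss, and that of the projection of $\bar a$ onto $\mathcal K$ for the logistic loss. If $\bar a\notin\mathcal K$, then for the logistic loss, almost surely, $\tilde\gamma(\theta_T)\to0$ and infinitely many iterates misclassify a training point.*

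This is consistent with the guarantees for the uncapped Polyak step under interpolation [9], which assume that a minimizer exists.

**All Other Caps** The next result completes the classification.

**Theorem 8** *Let $b=1$. If the cap is neither slow nor exponential, there is a dataset in $\mathbb R^2$ on which $\theta_T/\|\theta_T\|$ almost surely does not converge.*

Such a cap need not be large. Let $t_0=2$ and $t_{k+1}=t_k^4$, and use the cap $t_k^2$ on $[t_k,t_{k+1})$. This cap is at most $t^2$, but $L_{t_k+1}/L_{t_k}\to4/3$.

**Margin Rates** The negative term in (4) keeps the expected distance from $\theta_t$ to $\mathcal P_t$ bounded. This gives rates for the last iterate with no genericity assumption on the data.

**Theorem 9** *(a) For any $b$, if the cap is finite and $L_{t+1}-L_t\le\alpha_0\gamma^2/(6bn)$ for all large $t$, then*

$$\mathbb E[\gamma-\tilde\gamma(\theta_T)]=O(1/L_T).$$

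*(b) For $b=1$ and $\eta^t_{\max}=\eta e^{\kappa t}$, the expected gap is $O(1/T)$ if $0<\kappa<\kappa_*$, and $O(T^{-1/2})$ if $\kappa=\kappa_*$.*

*(c) The threshold in (b) is sharp. On the dataset $(e_1,e_2,e_2)$ with the exponential loss, the expected gap is $\Theta(T^{-1/2})$ for $\kappa=\kappa_*$ and has a positive limit for every $\kappa>\kappa_*$.*

**Remark 10** *For constant caps, part (a) gives the $1/\log T$ rate of [11], in expectation and on every dataset. Part (b) matches the dependence on $T$ of the full-batch rate in [3] while using one sample per step. Our constants involve a Hoffman constant of the data, so we do not claim the explicit dependence on $n$ and $\gamma$ obtained in [3].*

## 4. Conclusion

For stochastic Polyak and line-search steps, the growth rate of the cap acts as a regularization parameter. With one sample per step, a nondecreasing schedule selects the hard-margin SVM, selects a point on the soft-margin path, or fails to select any direction on some dataset. For larger batches we have characterized the first case but have not identified the limits under exponential caps. Our analysis also does not cover the logistic loss with $c<1/2$ or the multiclass setting.

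## Appendix A. Auxiliary Lemmas

For both losses, $g$ is decreasing and $\ell''\le g\le\ell\le e^{-z}$. Hence $g(z+r)\le e^{|r|}g(z)$. For the logistic loss, $g(z)=1/(1+e^z)$ and $\ell/g=\ell+e^z\ell$, so

$$z_-\le\ell(z)\le\ell(z)/g(z)\le\ell(z)+1\le z_-+2.\tag{7}$$

For a fixed step with batch $I=I_t$, write

$$z_i:=\langle a_i,\theta_t\rangle,\qquad A:=\frac1b\sum_{i\in I}g(z_i),\qquad \pi_i:=\frac{g(z_i)}{bA},\qquad\alpha:=\eta_tA .$$

Then $G_t=\alpha\sum_{i\in I}\pi_ia_i$, and so $\gamma\alpha\le\|G_t\|\le\alpha$.

**Lemma 11** *We have $\|G_t\|^2=\vartheta\eta_tf_I(\theta_t)$ with $\vartheta\le1/c$, and*

$$\min\{\eta^t_{\max}A,\alpha_0\}\le\alpha\le\eta^t_{\max}A.$$

*If the loss is exponential, or if $z_i\ge0$ for all $i\in I$, then $\alpha\le\bar\alpha:=2/(c\gamma^2)$.*

**Proof** Both rules give $c\eta_t\|\nabla f_I\|^2\le f_I$; for line-search this follows from positivity of the loss. This is the first claim.

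Since $\|\nabla f_I\|\le A\le f_I$, the uncapped Polyak step is at least $1/(cA)$. For line-search, the second derivative of $\eta\mapsto f_I(\theta_t-\eta\nabla f_I)$ is at most $e^{\eta A}A\|\nabla f_I\|^2$. The Armijo condition therefore holds whenever $\frac12\eta Ae^{\eta A}\le1-c$, and in particular whenever $\eta A\le\alpha_0$.

Under the last hypothesis $f_I\le2A$, so $\gamma^2\alpha^2\le\|G_t\|^2\le2\alpha/c$. ■

**Lemma 12** *For $b=1$ the update has the form (5), with $\lambda\le s(z)\le(z_-+2)/c$. For the exponential loss, $s\equiv\lambda$. For the logistic loss, $s(z)\le\lambda+Ce^{-z}$, and $s(z)\to\infty$ as $z\to-\infty$.*

**Proof** A step of size $\eta$ raises $z$ by $\eta g(z)\|a_i\|^2$. For the Polyak rule this gives $s(z)=\ell(z)/(cg(z))$, and the claims follow from $g\le\ell\le e^{-z}$ and (7).

For line-search, an increase $s$ is accepted exactly when

$$\frac1s\int_0^s\frac{g(z+r)}{g(z)}\,dr\ge c.\tag{8}$$

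The left side decreases from $1$ to $0$. So the accepted increases form an interval, whose endpoint satisfies $s(z)\le\ell(z)/(cg(z))$. For the exponential loss the integrand is $e^{-r}$, and $s\equiv\lambda$.

For the logistic loss the integrand lies between $e^{-r}$ and $(1+e^{-z})e^{-r}$. Hence $s(z)\ge\lambda$ and $cs(z)-(1-e^{-s(z)})\le e^{-z}$. The convex function $cs-(1-e^{-s})$ vanishes at $\lambda$ with positive slope, so $s(z)\le\lambda+Ce^{-z}$. Finally, for fixed $s$ the left side of (8) tends to $1$ as $z\to-\infty$. ■

**Proof of Lemma 1** We may assume $m_{t_0}\ge1$. Let $u_t:=\theta_t-m_tw-p^\circ$, and note that $u_{t_0}$ takes finitely many values. Summing (2) gives

$$\|u_T\|^2\le C+C\sum_{t=t_0}^{T-1}\delta_t(1+D_t)+2M_T,\qquad M_T:=\sum_{t=t_0}^{T-1}\delta_t\langle v_t-w,u_t\rangle .$$

The deterministic sum is $o(m_T^2)$, and it is $O(m_T)$ when $D_t$ is bounded. Since $M_T$ is a martingale, this proves the claim in expectation. It also shows that $\mathbb E\|u_t\|^2=O(m_t^2)$ in all cases. Therefore

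$$\sum_t\frac{\mathbb E(M_{t+1}-M_t)^2}{m_{t+1}^4}\le C\sum_t\frac{\delta_t}{m_tm_{t+1}}<\infty .$$

The martingale convergence theorem and Kronecker's lemma give $M_T/m_T^2\to0$ almost surely. Hence $u_T/m_T\to0$. ■

**Proof of Lemma 2** We have $m_t\to\infty$, since otherwise $\delta_t$ would be bounded below. As $\delta_t\le1$,

$$e^{m_{t+1}}-e^{m_t}\le2\delta_te^{m_t}\le2\eta^t_{\max},$$

and so $m_t\le L_t+C$. Also $D_t\le(L_{t+1}-m_t)_++\log(1/\sigma)$. It remains to bound $L_{t+1}-m_t$ from above.

Suppose the cap is slow, and fix $\epsilon\in(0,\sigma)$. There is $s_0$ such that $L_{s+\lceil L_s\rceil}-L_s\le\epsilon L_s$ for $s\ge s_0$. Iterate $s\mapsto s+\lceil L_s\rceil$ until it passes $t$. Each complete interval raises $L$ by at most $\epsilon$ times its length, and the last interval raises it by at most $\epsilon L_t$. Thus

$$L_t-L_s\le\epsilon(t-s)+\epsilon L_t\qquad(s_0\le s\le t).\tag{9}$$

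In particular $L_t=o(t)$, and hence $m_t=o(t)$.

Call a time $s$ *free* if $D_s=0$. At all other times $\delta_s=\sigma$, so there are infinitely many free times. Let $s$ be one of them. Each free $j<s$ satisfies $\eta^j_{\max}=\delta_je^{m_j}\le e^{m_{j+1}}-e^{m_j}$. At most $m_s/\sigma$ times $j<s$ are not free, and each of these satisfies $\eta^j_{\max}\le\eta^s_{\max}\le\sigma e^{m_s}$. Summing gives

$$L_s\le m_s+\log(1+m_s).$$

For large $t$, the last free time $s\le t$ exceeds $s_0$, and $m_t\ge m_s+\sigma(t-s-1)$. By (9),

$$(1-\epsilon)L_{t+1}\le L_s+\sigma(t+1-s)\le m_t+\log(1+m_t)+2 .$$

Since $\epsilon$ is arbitrary, $\limsup L_{t+1}/m_t\le1$. This proves the first statement.

For the second statement, take $t$ large. If $L_t\ge m_t$, then $L_{t+1}-L_t\le\min\{\sigma,\eta^t_{\max}e^{-L_t}\}\le\delta_t$. So $L_t-m_t$ cannot increase while it is nonnegative, and it never increases by more than $\sigma$. It is therefore bounded above, and so is $L_{t+1}-m_t$. ■

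## Appendix B. Main Proofs

**Proof of Lemma 3** We drop the index $t$ and let $z:=\min_{i\in I}z_i$. We first show that

$$Q:=2\langle G,\theta-p\rangle+\|G\|^2\le C\delta(1+D)-N\delta(m-z)_+ .\tag{10}$$

Since $p\in\mathcal P_t$, we have $\langle G,\theta-p\rangle\le\alpha\sum_i\pi_i(z_i-m)$.

*Case 1: the loss is exponential, or $z\ge0$.* Here $\frac12e^{-z_i}\le g(z_i)\le e^{-z_i}$. Thus $\pi_i\le2e^{-(z_i-z)}$, and $\sum_i\pi_i(z_i-z)\le b$. Put $r:=z-m$ and $r_0:=2b+\bar\alpha+\log(2bN)$. Using Lemma 11 and $\eta_{\max}e^{-z}=\delta e^{D-r}$, we obtain

$$Q\le\alpha(2r+r_0),\qquad \min\Big\{\frac{\delta e^{D-r}}{2b},\alpha_0\Big\}\le\alpha\le\min\{\delta e^{D-r},\bar\alpha\}.$$

If $r\le-r_0$, then $\alpha\ge N\delta$ and $Q\le\alpha r\le-N\delta|r|$. If $r>-r_0$, then $(m-z)_+\le r_0$ and

$$Q\le2\alpha D+2\alpha(r+r_0-D)_+\le2\bar\alpha D+2\delta e^{r_0}.$$

Since $D>0$ forces $\delta=\sigma$, this gives (10).

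*Case 2: the loss is logistic and $z<0$.* We have $\vartheta\le2$. By (7),

$$\|G\|^2=\vartheta\alpha\sum_i\pi_i\frac{\ell(z_i)}{g(z_i)}\le\vartheta\alpha\sum_i\pi_i\big((z_i)_-+2\big).$$

As $g(z)\ge1/2$, we have $\pi_i\le2e^{-z_i}$, and so $\sum_i\pi_i(z_i)_+\le b$. A point attaining $z$ has weight at least $1/b$. Using $m\ge2b+4$,

$$Q\le\alpha\sum_i\pi_i\big[2(z_i)_+-(2-\vartheta)(z_i)_--2m+4\big]\le-\alpha\Big[m+\frac{(2-\vartheta)|z|}{b}\Big].$$

Moreover $A\ge1/(2b)$ and $\eta_{\max}\ge\delta e^{m_0}\ge4b^2N\delta$, so Lemma 11 gives $\alpha\ge2bN\delta$. If $\vartheta\le1$, then (10) follows.

If $\vartheta>1$, then $\alpha^2\ge\|G\|^2>\alpha f_I/A\ge\alpha|z|/b$, so $\alpha>|z|/b$. Averaging the two lower bounds on $\alpha$, and using $m/(2b)\ge1\ge N\delta$, gives

$$Q\le-\alpha m\le-\frac m2\Big(2bN\delta+\frac{|z|}b\Big)\le-N\delta(m+|z|).$$

This completes the proof of (10).

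Finally, $\langle G,\hat w\rangle\ge0$ and $\langle v,\theta-p\rangle=\frac1b\sum_{i\in I}\nu_i(z_i-m)$. Since $N\ge2\nu_i+1$ for every $i$,

$$\Psi(p)\le Q+\frac{\delta^2}{\gamma^2}-\frac{2\delta}b\sum_{i\in I}\nu_i(z_i-m)\le C\delta(1+D)-\frac\delta b\sum_{i\in I}\big[(m-z_i)_++2\nu_i(z_i-m)_+\big].$$

This is (4) with $\rho=\frac1b\min\{1,\,2\min_{\nu_i>0}\nu_i\}$. ■

**Proof of Theorem 4(a)** By Lemmas 2 and 3, Lemma 1 applies with $p^\circ=0$, and $m_T/L_T\to1$. ■

**Proof of Lemma 5** Write $\beta:=\beta_{t,i}(z)$ and $\tau:=qt+R$, and let $\Delta$ be the quantity to be bounded. The supergradient condition gives $\mu\ge0$, gives $q\ge0$ for the logistic loss, and implies the following:

- if $q<\kappa$, then $\mu\ge\lambda_i$;
- if $\mu>0$, then $q\le\kappa$;
- if $\mu>\lambda_i$, then the loss is logistic and $q=0$.

For the logistic loss, use Lemma 12 to choose $Z\ge0$ with $s(z)\ge2\mu$ for all $z\le-Z$. For the exponential loss, set $Z:=\infty$.

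*Case 1: $z\le-Z$.* For large $t$ we have $\beta\ge2\mu$, because $g(z)\ge1/2$ and the cap diverges. Also $\tau\ge2\mu+4$. If $\beta\|a_i\|^2\le|z|$, then $\Delta\le-\beta(|z|+\tau)+\beta|z|\le0$. Otherwise $|z|<\beta$. Since $c\ge1/2$, we have $\beta\|a_i\|^2\le2|z|+4$, and therefore

$$\Delta\le2\mu|z|-\beta\tau+4\beta\le\beta(2\mu+4-\tau)\le0 .$$

For $z>-Z$, there are constants $k,\bar\beta>0$ such that

$$\min\{k\eta^t_{\max}e^{-z},\lambda_i\}\le\beta\le\min\{\eta^t_{\max}e^{-z},\bar\beta\}.$$

In the remaining cases it thus suffices to bound the product $(\beta-\mu)(z-\tau)$.

*Case 2: $z\ge\tau$.* Suppose first that $q<\kappa$. For the exponential loss, $\beta\le\mu$. For the logistic loss, $\beta-\mu\le Ce^{-z}$ and $0\le z-\tau\le z$. In both cases the product is at most $C$.

If $q\ge\kappa$, then $\tau\ge\kappa t$, so $\beta\le e^{D_t-(z-\tau)}$. The product is at most $\beta D_t+\beta(z-\tau-D_t)_+\le\bar\beta D_t+1$.

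*Case 3: $-Z<z<\tau$.* We may assume $\beta<\mu$, and then the product is at most $\mu(\tau-z)$. If $\mu>\lambda_i$, then $\tau-z\le R+Z<\infty$. Otherwise $\beta<\lambda_i$, which forces $z\ge\log\eta^t_{\max}-C$. Since $q\le\kappa$, for large $t$ we get $\tau-z\le qt-\log\eta^t_{\max}+C\le D_t+C$. ■

**Proof of Theorem 6** The objective in (6) is strongly concave and increases from the origin in the direction $\hat w$. Hence $w_\kappa$ is unique and nonzero. As the $\phi_i$ are polyhedral, $w_\kappa$ is characterized by

$$w_\kappa=\frac1n\sum_i\mu_ia_i,$$

where each $\mu_i$ is a supergradient of $\phi_i$ at $q_i:=\langle a_i,w_\kappa\rangle$.

Use this representation in (2), with $m_t=t$ and $p^\circ=(2\max_j\mu_j+4)\hat w$. When point $i$ is drawn,

$$\Psi_t(tw_\kappa+p^\circ)=\Delta-2\beta q_i+\|w_\kappa\|^2,$$

where $\Delta$ is the quantity in Lemma 5 with $R=\langle a_i,p^\circ\rangle\ge2\mu_i+4$. The middle term is bounded above, since $q_i\ge0$ for the logistic loss and $\beta\le\lambda_i$ for the exponential loss. We have $D_t=o(t)$, and $D_t$ is constant for the two special caps. Lemma 1 gives both convergence claims.

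Finally, $\kappa\hat w$ satisfies the optimality condition exactly when some dual solution has $\kappa\nu_i\le\lambda_i$ for all $i$. This is the condition $\kappa\le\kappa_*$. ■

**Proof of Corollary 7** For $\kappa=\infty$, problem (6) minimizes $\|w-\lambda\bar a\|$ over $\mathbb R^d$ or over $\mathcal K$. Now take the logistic loss and $\bar a\notin\mathcal K$. The projection lies on the boundary of $\mathcal K$, so $\tilde\gamma(\theta_T)\to0$.

If every $\langle a_j,\theta_t\rangle$ tended to infinity, Lemma 12 and the law of large numbers would give $\theta_T/T\to\lambda\bar a\notin\mathcal K$, a contradiction. So almost surely there are an index $j$ and an integer $M$ with $\langle a_j,\theta_t\rangle\le M$ infinitely often.

Some $i$ satisfies $\langle a_i,a_j\rangle<0$. Otherwise $\langle a_j,\theta_t\rangle$ would never decrease, and would gain at least $\lambda$ at every draw of $j$. Each draw of $i$ lowers it by at least $\lambda|\langle a_i,a_j\rangle|$. From any value at most $M$, a fixed number of consecutive draws of $i$ therefore makes it negative. The conditional Borel–Cantelli lemma, applied for each pair $(j,M)$, finishes the proof. ■

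## Appendix C. Counterexamples

In this appendix $\theta_t=(X_t,Y_t)$, and all data points are positive multiples of $e_1$ or $e_2$. Both coordinates are nonnegative and nondecreasing.

**Proof of Theorem 4(b)** Take $a_1=e_1$ and $a_2=\dots=a_n=e_2$, with $n$ chosen below. Then $\hat w=(1,1)$, and $\bar\alpha=4/c$ does not depend on $n$.

Let $W$ denote either coordinate. Its increment is at most $\min\{\bar\alpha,\eta^t_{\max}e^{-W_t}\}$. Hence $e^{W_{t+1}}-e^{W_t}\le e^{\bar\alpha}\eta^t_{\max}$, and

$$W_t\le\min\{L_t+\bar\alpha,\ \bar\alpha t\}.\tag{11}$$

A batch made up only of copies of the corresponding point acts like a single sample. By Lemma 12, it gives

$$W_{t+1}-W_t\ge\min\{\lambda,\ \tfrac12\eta^t_{\max}e^{-W_t}\}.\tag{12}$$

We claim that there are $\epsilon>0$ and a sequence of integer pairs $(t,M)$, both tending to infinity and independent of $n$, such that

$$X_t,Y_t\le M+\bar\alpha,\qquad\eta^{t+M}_{\max}\ge2\lambda e^{(1+\epsilon)M}.$$

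If the cap is eventually infinite, take $M=\lceil\bar\alpha t\rceil$. Otherwise, as the cap is not slow, there is $\epsilon>0$ such that $L_{t+M}\ge(1+2\epsilon)L_t$ for infinitely many $t$, where $M=\lceil L_t\rceil$. The claim then follows from (11) and $\eta^{t+M}_{\max}\ge(e^{L_{t+M}}-e^{L_t})/M$.

Set $\epsilon':=\frac12\min\{\epsilon,\lambda\}$, and choose $n$ so that $4b/n\le\min\{1/2,\ \epsilon'/(2\bar\alpha)\}$. With probability tending to one, at most $4bM/n$ of the batches in $[t,t+2M)$ contain the index $1$. On this event, $X$ gains at most $\epsilon'M/2$ over the window.

On the same event, the second half of the window has at least $M/2$ batches without the index $1$. By (12), each of them raises $Y$ by at least $\lambda$ as long as $Y\le(1+\epsilon)M$. For large $M$, the gain of $Y$ is thus at least

$$\min\{\lambda M/2,\ \epsilon M-\bar\alpha\}\ge\epsilon'M.$$

So $Y-X$ changes by at least $\epsilon'M/2$, while both coordinates stay below $(1+3\bar\alpha)M$. At one end of the window,

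$$\frac{|X-Y|}{\max\{X,Y\}}\ge\frac{\epsilon'}{4+12\bar\alpha}.$$

Events whose probabilities tend to one occur infinitely often almost surely. Hence $\liminf_T\tilde\gamma(\theta_T)<\gamma$. ■

**Proof of Theorem 8** Let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of $L_t/t$. Since the cap is not exponential, it is finite, and either $\kappa_-=0$ or $0<\kappa_-<\kappa_+$. We work on the almost sure event that each index has limiting frequency $1/n$.

*Case 1: $\kappa_-=0$.* Use the dataset of the previous proof, and suppose the direction converges. Almost surely its limit is not the diagonal. By (11), one coordinate then satisfies $W_t\le rL_t$ for some $r\in(0,1)$ and all large $t$.

For large $T$, the corresponding point is drawn at least $T/(2n)$ times in $[T,2T)$. In this window $\eta^t_{\max}\ge(e^{L_t}-1)/t\ge e^{L_t}/(4T)$. By (12),

$$L_{2T}\ge W_{2T}\ge\frac1{2n}\min\Big\{\lambda T,\ \frac18e^{(1-r)L_T}\Big\}.$$

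Inserting $L_T\ge\log(T\eta^0_{\max})$ gives $L_T=\Omega(T^{1-r})$. Inserting this bound in turn gives $L_T=\Omega(T)$, which contradicts $\kappa_-=0$.

*Case 2: $0<\kappa_-<\kappa_+$.* Choose $\xi>0$ with $\xi<\kappa_-<\xi+\lambda/2$. Take

$$a_1=e_1,\qquad a_2=\epsilon e_2,\qquad a_3=\dots=a_n=e_2,\qquad\epsilon:=\frac{\lambda}{n\xi}.$$

Since $s(z)\le2/c$ for $z\ge0$,

$$\limsup_t\frac{X_t}t\le\frac2{cn},\qquad\limsup_t\frac{Y_t}t\le\frac2c\Big(1+\frac\xi\lambda\Big).$$

Fix $n\ge4$ so large that $\epsilon\le1$ and these bounds place the upper limits of $X_t/t$ and $\epsilon Y_t/t$ below $\kappa_-$. The cap is then eventually inactive on points $1$ and $2$. Hence both coordinates diverge, and $s\to\lambda$ on every point. It follows that $X_t/t\to\lambda/n$, and that the draws of point $2$ contribute $\xi t+o(t)$ to $Y_t$.

Suppose the direction converges. Then $Y_t/t$ has a finite limit $y$, and there are two possibilities.

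- If $y>\kappa_-$, choose $r<1$ with $ry>\kappa_-$, and let $T\to\infty$ along times with $T^{-1}\log\eta^T_{\max}\to\kappa_-$. Throughout $[rT,T]$ the quantity $\eta^t_{\max}e^{-Y_t}$ is exponentially small in $T$, so points $3,\dots,n$ contribute $o(1)$. Comparing increments over this window gives $y=\xi<\kappa_-$.
- If $y\le\kappa_-$, choose $r>1$ with $ry<\kappa_+$, and let $T\to\infty$ along times with $T^{-1}\log\eta^T_{\max}\to\kappa_+$. Throughout $[T,rT]$ the cap is inactive on all points. Comparing increments gives $y=\xi+\lambda(n-2)/n>\kappa_-$.

Both are contradictions. ■

## Appendix D. Margin Rates

We use Hoffman's bound [5]. For a feasible system of linear equalities and inequalities, the distance from any point to the solution set is at most $H$ times the sum of its constraint violations, where $H$ does not depend on the right-hand side. The exponential moment argument below follows Hajek [4].

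**Lemma 13** *Let $m_t\uparrow\infty$ be deterministic with bounded increments. If (4) holds for all $t\ge t_0$ and all $p\in\mathcal P_t$, with $D_t$ bounded, then $\mathbb E[\gamma-\tilde\gamma(\theta_T)]=O(1/m_T)$.*

**Proof** Let $p_t$ be the projection of $\theta_t$ onto $\mathcal P_t$, and let $d_t:=\|\theta_t-p_t\|$. Since $p_t+\delta_t\hat w\in\mathcal P_{t+1}$, (2) and (4) give

$$d_{t+1}^2\le d_t^2+\delta_tS_t,\qquad S_t:=C-\rho\sum_{i\in I_t}h_{t,i}+2\langle v_t-\hat w,\theta_t-p_t\rangle .$$

As $h_{t,i}\le d_t$, we have $|S_t|\le C(1+d_t)$. Let $\mathbb E_t$ denote expectation given the past. Hoffman's bound gives $\mathbb E_tS_t\le C-\rho bd_t/(nH)$.

Set $U_t:=\sqrt{1+d_t^2}$. By concavity of the square root, $U_{t+1}\le U_t+\delta_tV_t$ with $V_t:=S_t/(2U_t)$. The variables $V_t$ are uniformly bounded, and there are constants $\epsilon,\bar U>0$ such that $\mathbb E_tV_t\le-\epsilon$ whenever $U_t\ge\bar U$. We use $e^y\le1+y+y^2$ for $|y|\le1$, treating $U_t\ge\bar U$ and $U_t<\bar U$ separately. For a small enough fixed $x>0$, this gives

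$$\mathbb E_te^{xU_{t+1}}\le\Big(1-\frac{x\epsilon\delta_t}2\Big)e^{xU_t}+C\delta_t .$$

By induction $\mathbb Ee^{xU_t}$ is bounded, and hence so is $\mathbb Ed_t$.

Now drop the index $T$ and let $u:=\theta-m\hat w$. Every $p\in\mathcal P_T$ satisfies $\langle\hat w,p\rangle=m/\gamma^2$, so $\langle\hat w,u\rangle\le d/\gamma$. Using $\gamma\le1$, we obtain

$$\min_i\langle a_i,\theta\rangle\ge m-d,\qquad\|\theta\|\le\frac m\gamma\Big(1+\frac dm+\frac{\|u\|^2}{2m^2}\Big).$$

For $d<m$ these imply

$$\gamma-\tilde\gamma(\theta)\le\frac{2d}m+\frac{\|u\|^2}{m^2}.$$

For $d\ge m$ the same inequality holds because the gap is at most $2$. Take expectations, and use $\mathbb E\|u\|^2=O(m)$ from Lemma 1. ■

**Proof of Theorem 9** Part (a) follows from Lemmas 2, 3 and 13.

(b) Let $\kappa<\kappa_*$, and let $\nu$ attain $\kappa_*$. Choose $\rho>0$ such that $\kappa(\nu_i+\rho)\le\lambda_i$ for all $i$, and $\rho\le\nu_i$ whenever $\nu_i>0$. Define $\mathcal P_t$ and $h_{t,i}$ using $m_t:=\kappa t+R$, where $R:=2\max_i\lambda_i+4$. When point $i$ is drawn and $p\in\mathcal P_t$,

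$$\Psi_t(p)\le2(\beta-\kappa\nu_i)(z-m_t)+\beta^2\|a_i\|^2+C .$$

Every $\mu\in[0,\lambda_i]$ is a supergradient of $\phi_i$ at $q=\kappa$. Apply Lemma 5 with $\mu=\kappa(\nu_i+\rho)$ if $z<m_t$, and with $\mu=\kappa(\nu_i-\rho)_+$ otherwise. This gives $\Psi_t(p)\le C-2\rho\kappa h_{t,i}$, so Lemma 13 applies.

For $\kappa=\kappa_*$, the gap is at most $\|\theta_T/\|\theta_T\|-\gamma\hat w\|\le C\|\theta_T/T-\kappa\hat w\|$. Theorem 6 bounds its expectation by $O(T^{-1/2})$.

(c) On this dataset $\kappa_*=\lambda/3$. For $\kappa>\kappa_*$, we have $w_\kappa=(\lambda/3,\ \min\{\kappa,2\lambda/3\})$, which is not diagonal.

Let $\kappa=\kappa_*$. The coordinate $X_T$ is at most $\lambda$ times the number of draws of $e_1$. By the central limit theorem, $X_T\le\kappa T-\sqrt T$ with probability bounded away from zero for large $T$. A draw of $e_2$ raises $Y$ by $\lambda$ whenever $Y_t\le\kappa t+\log(\eta/\lambda)$. Considering the last time at which this inequality fails, we get

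$$\kappa T-Y_T\le C+\max_{s\le T}\sum_{s\le t<T}\big(\kappa-\lambda\mathbf 1\{e_2\text{ is drawn at time }t\}\big).$$

The summands are independent and identically distributed with mean $-\lambda/3$, so the maximum is bounded in probability. Hence $X_T/Y_T\le1-\Omega(T^{-1/2})$ with probability bounded away from zero, and the expected gap is $\Omega(T^{-1/2})$. ■
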